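# ON THE LEAST ORDER OF COPOSITIVE FORMULATIONS FOR INTEGER FRACTIONAL QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Binary expansion turns the minimization of a ratio of quadratics in $n$ integer variables of $\ell$ bits each into a linear problem over completely positive matrices of order $O(n\ell)$. We ask how small the order can be when the variables range over a cube, the feasible cone is independent of the objective, and the objective data enter linearly. For one variable the answer is $\Theta(\ell^{1/3})$. For $n\ge 9$ it is $\Theta(n\ell)$, so binary expansion is optimal up to a constant factor. The latter holds for every $n\ge2$ among *discrete* formulations, whose feasible cone lies in a polyhedral face of the completely positive cone. If numerator and denominator split into $M$ blocks of $n$ variables, the two answers become $\Theta(\sqrt M+(M\ell)^{1/3})$ and $\Theta(n\sqrt M+n\ell)$, in the same cases. For unrestricted formulations with $2\le n\le8$ the question remains open.

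**Key words:** *copositive optimization, fractional quadratic optimization, integer quadratic optimization, extended formulations*

**Mathematics Subject Classification:** *90C32, 90C10, 90C20, 90C22, 52B12*

## 1 Introduction

### 1.1 Motivation and main result

Let $f$ and $g$ be quadratic functions of $Mn$ integer variables, grouped into $M$ blocks of size $n$, with no products of variables from different blocks. We study the *integer fractional quadratic problem*

$$\tau^*(f,g):=\min\left\{\frac{f(x)}{g(x)}:x\in X\right\},\qquad X=\big(\{0,\dots,U\}^n\big)^M, \tag{1.1}$$

where $g>0$ on $X$. For $M=1$ the quadratics are arbitrary, and for $n=1$ they are separable. Each variable has $\ell:=\log_2(U+1)\ge1$ bits.

Building on Burer [4], Amaral and Bomze [1] rewrite such problems, also with continuous variables and linear constraints, in the form

$$\tau_{\rm cop}(f,g):=\inf\{\Lambda(f)\bullet Y:\ \Lambda(g)\bullet Y=1,\ Y\in\mathcal L\cap\mathcal C_k^*\}. \tag{1.2}$$

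Here $\mathcal C_k^*$ is the cone of completely positive matrices of order $k$, $\mathcal L$ is a linear subspace and $\Lambda$ is a linear map. They expand every variable in binary, which makes $k$ proportional to $Mn\ell$. They also warn that long ranges may cause numerical trouble, and suggest decomposition or branching. The order matters because level $r$ of the usual approximation hierarchies involves matrices of order about $k^{r+1}$. So how large does $k$ have to be?

We call a pair $(\mathcal L,\Lambda)$, chosen independently of $f$ and $g$, a *relaxation of order $k$* if every $x\in X$ has a representative $Y_x\in\mathcal L\cap\mathcal C_k^*$ with $\Lambda(f)\bullet Y_x=f(x)$ for all $f$. It is a *reformulation* if $\tau_{\rm cop}=\tau^*$ for all admissible $f$ and $g$. Independence of the objective is essential, since a single instance is trivially equivalent to a problem of order one.

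A relaxation is *discrete* if $\mathcal L\cap\mathcal C_k^*$ lies in a polyhedral face of $\mathcal C_k^*$. This class contains Burer's formulation of any encoding with finitely many states, in particular binary expansion. It is closed under adding arbitrary linear equations on $Y$.

**Theorem 1.1.** *Let $k^*$ be the least order of a reformulation of (1.1), and $k_{\rm disc}$ the least order of a discrete one. Then, with absolute constants:*

*(a) if $n=1$, both $k^*$ and $k_{\rm disc}$ are $\Theta\big(\sqrt M+(M\ell)^{1/3}\big)$;*

*(b) if $n\ge2$, then $k_{\rm disc}=\Theta\big(n\sqrt M+n\ell\big)$;*

*(c) if $n\ge9$, then also $k^*=\Theta\big(n\sqrt M+n\ell\big)$.*

Thus a matrix of order $k$ accommodates on the order of $k^3$ bits of one integer variable, but only $O(k)$ bits of nine interacting variables. On the other hand, up to $\ell^2$ blocks cost at most a constant times the order of the binary expansion of one block. The lower bounds extend to inexact relaxations, and the one in (c) extends to branching (Proposition 3.1 and Corollary 3.7).

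Completely positive lifts of polynomial order exist for all 0/1 polytopes whose vertices are recognized by circuits of polynomial size [8]. We know of no earlier lower bound on the order for (1.1) that grows with $U$. The lower bounds for linear [9] and semidefinite [14, 16] formulations concern a growing number of binary variables, and Burer's formulation escapes them. In fixed dimension, polynomial lower bounds on linear extension complexity are known for generic and random polytopes [10, 15], by arguments that do not apply to a given polytope.

The closest earlier construction is due to Bogomolov, Fiorini, Maksimenko and Pashkovich [3]. They describe $\operatorname{conv}\{(x,x^2):x=0,\dots,U\}$ by $O(\ell)$ linear inequalities in additional variables, using the reflections of [2, 13]. Our proof of (a) borrows this folding idea, but performs many reflections at a time and lets all the folding steps share one set of binary variables.

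### 1.2 Notation and preliminaries

We write $[L:U]$ for the integers from $L$ to $U$, $e$ for the all-ones vector, and $\bullet$ for the inner product, which is the Frobenius product on symmetric matrices. The cone $\mathcal C_k^*$ is generated by the matrices $zz^\top$ with $z\in\mathbb R^k_+$. Its dual is the copositive cone $\mathcal C_k$. A *measure* on a finite set is a family of nonnegative weights, and its *mass* is their sum. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

The lower bounds use only convex objectives with constant denominator. For $a\in\mathbb Z^n$, $b\in\mathbb Z$ and the variables $x$ of any one block, put

$$q_{a,b}(x):=(2a^\top x-2b-1)^2 .$$

The valid inequalities $q_{a,b}\ge1$ are the split inequalities of [5]. For $1\le\rho<\infty$, a relaxation is *$\rho$-accurate* if $\tau_{\rm cop}(q_{a,b},1)\ge1/\rho$ for all these functions. Every reformulation is $1$-accurate. Relaxations over a closed convex cone $\mathcal K$ are defined in the same way, with $\mathcal K$ in place of $\mathcal C_k^*$.

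## 2 Compressed Copositive Formulations of Integer Fractional QPs

By a *system with $d$ variables* we mean a finite nonempty set

$$Z=\{v\in\mathbb R^d_+:\ Cv=c,\ v_i\in\{0,1\}\text{ for } i\in B\},$$

where the polyhedron $\{v\ge0:Cv=c\}$ is bounded and satisfies $v_i\le1$ for $i\in B$. Slack variables are counted in $d$. The following lemma is the homogeneous form of Burer's theorem used in [1].

**Lemma 2.1** ([1, 4]). *Put $\overline C=[-c\,|\,C]^\top[-c\,|\,C]$. Then*

$$\mathcal F(Z):=\{Y\in\mathcal C^*_{d+1}:\ \overline C\bullet Y=0,\ Y_{0i}=Y_{ii}\text{ for }i\in B\}$$

*is a polyhedral face of $\mathcal C^*_{d+1}$, generated by the matrices $zz^\top$ with $z=(1,v)$, $v\in Z$.*

*Proof.* These matrices belong to $\mathcal F(Z)$. Conversely, take any decomposition $Y=\sum_jz_jz_j^\top$ of $Y\in\mathcal F(Z)$ with nonzero $z_j=(\eta_j,v_j)\ge0$. From $\overline C\bullet Y=0$ we get $Cv_j=\eta_jc$. Boundedness gives $\eta_j>0$, and then $v_{ji}\le\eta_j$ for $i\in B$. The equation $\sum_jv_{ji}(\eta_j-v_{ji})=Y_{0i}-Y_{ii}=0$ forces $v_j/\eta_j\in Z$. Since this holds for every decomposition, $\mathcal F(Z)$ is a face. □

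The next lemma produces $m^2$ independent copies of the moments of a system while its variables are present only once. It uses the bipartite pattern that also gives matrices of quadratic cp-rank [6].

**Lemma 2.2.** *Let $Z$ be a system with $d$ variables, and let $u$ be an affine map with $u(Z)\subset\mathbb R^s_+$. For a measure $\lambda$ on $Z$ put $G(\lambda)=\sum_{v}\lambda(v)\,u(v)u(v)^\top$. For every $m\ge1$ there are a system $Z'$ with $d+4m(s+1)$ variables and a linear map that takes $\mathcal F(Z')$ onto*

$$\big\{(G(\lambda_{ij}))_{i,j\in[1:m]}:\ \lambda_{ij}\text{ arbitrary measures on }Z\big\}.$$

*Proof.* Let $\beta$ bound the coordinates of $u$ on $Z$. For $i\in[1:m]$ add a binary variable $\alpha_i$, its slack $1-\alpha_i$, and vectors $r_i,\bar r_i\in\mathbb R^s_+$, subject to

$$\sum_i\alpha_i=1,\qquad r_i+\bar r_i=\beta\alpha_ie,\qquad\sum_ir_i=u(v).$$

These constraints force $r_i=\alpha_iu(v)$. Add a second family $\alpha'_j,r'_j,\bar r'_j$ in the same way. A point of the resulting system $Z'$ amounts to a point $v\in Z$ and a selected pair $(i,j)$. At that point $r_ir_j'^\top=u(v)u(v)^\top$, and the corresponding products vanish for all other pairs.

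Map $Y$ to its $m^2$ submatrices with rows indexed by $r_i$ and columns by $r'_j$. The claim follows from Lemma 2.1. □

The measures $\lambda_{ij}$ are unrelated to each other, so we may couple them by any homogeneous linear equations in the matrices $G(\lambda_{ij})$. The feasible cone then stays inside the polyhedral face $\mathcal F(Z')$.

**Theorem 2.3.** *For all $M,n,U$, problem (1.1) has a discrete reformulation of order $O(n\sqrt M+n\ell)$.*

*Proof.* Describe one block by $\lceil\ell\rceil$ binary digits per variable, their slacks, and a slack for each bound $x_i\le U$. This is a system with $n(2\lceil\ell\rceil+1)$ variables. Apply Lemma 2.2 with $u=(1,x)$ and $m=\lceil\sqrt M\rceil$. Assign one measure $\lambda^\mu$ to each block $\mu$, and require these $M$ measures to have equal mass.

Write $f=\sum_\mu f^\mu(x^\mu)$, with the constant term in the first block, and define

$$\Lambda(f)\bullet Y=\sum_\mu\int f^\mu\,d\lambda^\mu .$$

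The right side is linear in $f$ and in the matrices $G(\lambda^\mu)$. Point masses give the representatives $Y_x$, so $\tau_{\rm cop}\le\tau^*$.

Measures of equal mass are the marginals of a measure $\lambda$ on $X$, namely their suitably scaled product. For $Y$ feasible in (1.2) we therefore get $\Lambda(f)\bullet Y=\int f\,d\lambda\ge\tau^*\int g\,d\lambda=\tau^*$. □

For $n=1$, even the digits of a single variable can be distributed over many copies. Let $\varphi(t)=\operatorname{dist}(t,2\mathbb Z)$. This function is $1$-Lipschitz, is affine with slope $\pm1$ between consecutive integers, and sends an integer to its last binary digit. For integers $\xi,\xi'$ with $|\xi-\xi'|\le1$ and every real $c$,

$$(\xi-c)(\xi'-c)\ \ge\ \big(\varphi(\xi)-\varphi(c)\big)\big(\varphi(\xi')-\varphi(c)\big). \tag{2.1}$$

Indeed, equality holds if $c$ lies between $\xi$ and $\xi'$. Otherwise the left side is $|\xi-c|\,|\xi'-c|$, and the Lipschitz property applies.

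Fix an integer $\kappa\ge1$, and put $R=2^\kappa$ and $J=\lceil\ell/\kappa\rceil$, so that $R^J>U$. Let $Z_\kappa$ describe, by their binary digits, the pairs $\xi,\xi'\in[0:2R-1]$ with $|\xi-\xi'|\le1$. Including slacks, it has $4\kappa+6$ variables. The map $u=(1,\xi,\xi',\varphi(\xi),\varphi(\xi'))$ is affine in the digits.

For a polynomial $p(t)=p_0+p_1t+p_2t^2$ write $p[y,y']=p_0+p_1\frac{y+y'}2+p_2yy'$. Given measures $\lambda_0,\dots,\lambda_J$ on $Z_\kappa$, define for $j\in[1:J]$ and $w=R^{j-1}$ the functionals

$$I_j(p)=\int p[w\xi,w\xi']\,d\lambda_j,\qquad O_j(p)=\int p[w\varphi(\xi),w\varphi(\xi')]\,d\lambda_j .$$

They are the input and the output of the $j$th folding step, and both are linear in $G(\lambda_j)$. We impose

$$O_j=I_{j-1}\ \ (2\le j\le J),\qquad O_1(t^2-t)=0,\qquad I_J(Ut-t^2)=\text{mass of }\lambda_0 . \tag{2.2}$$

**Lemma 2.4.** *The functionals $I_J$ arising from solutions of (2.2) are exactly the integrals against measures on $[0:U]$.*

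*Proof.* Consider a solution. The measures $\lambda_1,\dots,\lambda_J$ have equal mass. If it is zero, then $I_J=0$, so we may scale it to one.

Let $c\in\mathbb Z+\frac12$ and $w=R^{j-1}$. Applying (2.1) to $c/w$ gives

$$I_j\big((t-c)^2\big)\ge O_j\big((t-c')^2\big),\qquad c'=\operatorname{dist}(c,2w\mathbb Z).$$

Again $c'\in\mathbb Z+\frac12$, and $c'=\frac12$ if $j=1$. Descending from $j=J$ with (2.2), we obtain

$$I_J\big((t-c)^2\big)\ge O_1\big((t-\tfrac12)^2\big)=\tfrac14 .$$

Thus $I_J((t-b)(t-b-1))\ge0$ for all integers $b$. The point $(I_J(t),I_J(t^2))$ therefore lies on or above the broken line through the points $(b,b^2)$. By the last equation of (2.2), it lies on or below the line through $(0,0)$ and $(U,U^2)$. Hence it belongs to $\operatorname{conv}\{(x,x^2):x\in[0:U]\}$, as required.

Conversely, the solutions of (2.2) form a convex cone, so it suffices to obtain evaluation at a point $x\in[0:U]$. Put $y_J=x$ and $y_{j-1}=w\varphi(y_j/w)$, where $w=R^{j-1}$. Then $y_j\in[0:R^j]$ for all $j$.

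Let $\lambda_j$ be the distribution of two independent random roundings $\xi,\xi'$ of $y_j/w$ to its floor or ceiling, each with mean $y_j/w$. By independence, $I_j(p)=p(y_j)$. Since $\varphi$ is affine between floor and ceiling, also $O_j(p)=p(y_{j-1})$. Finally $y_0\in\{0,1\}$, and we give $\lambda_0$ the mass $Ux-x^2\ge0$. □

**Theorem 2.5.** *If $n=1$, problem (1.1) has a discrete reformulation of order $O\big(\sqrt M+(M\ell)^{1/3}\big)$.*

*Proof.* Apply Lemma 2.2 to $Z_\kappa$ with $m=\lceil\sqrt{M(J+1)}\rceil$. Assign $J+1$ measures to each variable $\mu$, impose (2.2) on them, and require the masses $I_J^\mu(1)$ to agree. Put $\Lambda(f)\bullet Y=\sum_\mu I^\mu_J(f^\mu)$. By Lemma 2.4 and the argument of Theorem 2.3, this is a discrete reformulation. Its order is

$$4\kappa+7+24m=O\big(\kappa+\sqrt M+\sqrt{M\ell/\kappa}\big).$$

Choose $\kappa=\lceil(M\ell)^{1/3}\rceil$. □

**Remark 1.** The formulation of [1] always has an optimal solution of rank one. Here a point $x$ is represented by a sum of many rank-one matrices, each carrying one folding step of one variable. Giving up rank-one solutions is what makes this saving possible. The saving is asymptotic, and we make no claim about numerical performance.

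## 3 Lower Bounds on the Order

We begin with two counts that match Theorem 2.5. The second uses Milnor's theorem [17]: a subset of $\mathbb R^N$ defined by polynomial equations of degree at most $\delta$ has at most $\delta(2\delta-1)^{N-1}$ connected components. For semidefinite lifts, an analogous bound with a square root is proved in [7].

**Proposition 3.1.** *Every relaxation of order $k$ satisfies $k\ge n\sqrt{M/2}$. If it is $\rho$-accurate for some $\rho$, then also $k\ge(Mn\ell/4)^{1/3}$.*

*Proof.* The $Mn(n+1)/2$ monomials $x_i$ and $x_ix_j$, with $i<j$ in the same block, are linearly independent on $X$. Each is a linear function of $Y_x$. Hence $k^2\ge k(k+1)/2\ge Mn^2/2$.

By Carathéodory's theorem, $\mathcal C_k^*$ consists of the matrices $Y=(F\circ F)(F\circ F)^\top$, where $F$ is a real $k\times\frac{k(k+1)}2$ matrix and $\circ$ is the entrywise product. Put $\xi_i=\Lambda(x_i)\bullet Y$, and consider the set of all $F$ with

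$$Y\in\mathcal L,\qquad\Lambda(1)\bullet Y=1,\qquad\Lambda(x_i^2)\bullet Y=\xi_i^2\quad\text{for all }i .$$

These are equations of degree at most $8$ in at most $k^3$ unknowns, so the set has at most $16^{k^3}$ components.

On this set, for every integer $b$,

$$(2\xi_i-2b-1)^2=\Lambda\big((2x_i-2b-1)^2\big)\bullet Y\ge1/\rho .$$

So no $\xi_i$ takes a value in $\mathbb Z+\frac12$, and $\xi$ attains at most one point of $X$ on each component. The matrices $Y_x$ show that all points of $X$ are attained. Therefore $2^{Mn\ell}\le16^{k^3}$. □

Counting cannot give more than a cube root. The stronger bounds use the fact that, with several variables, split inequalities come in many directions. An average over many directions of functions of $a^\top u$ is nearly smooth, however rough the individual functions are. This is the smoothing effect of backprojection in tomography [19]. We prove a discrete version by the large sieve principle [18].

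Let $n\in\{2,9\}$, let $V$ and $D$ be positive integers, and put $T=4nUV$. Call a nonempty set $\mathcal A\subset\mathbb Z^n$ *separated* if its members satisfy $V\le a_1\le2V$ and $0\le a_i\le a_1$, and if

$$\|a/a_1-a'/a'_1\|_\infty\ge2/D\quad\text{for distinct }a,a'\in\mathcal A .$$

Note that $a^\top u\in[0,T/2]$ for $a\in\mathcal A$ and $u\in[0,U]^n$.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $K$ be the Schwartz function with Fourier transform $\int K(t)\exp(-2\pi{\rm i}\theta t)\,dt=\chi(2T\theta/D)$. For a bounded $2T$-periodic function $h$ put

$$\tilde h(t)=\int_{\mathbb R}h(t+y)K(y)\,dy .$$

This operation multiplies the $j$th Fourier coefficient of $h$ by $\chi(j/D)$.

**Lemma 3.2.** *Let $\mathcal A$ be separated, and let $h_a:\mathbb R\to[-1,1]$, $a\in\mathcal A$, be measurable and $2T$-periodic. If $u$ is uniformly distributed on $[0,U]^n$, then*

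$$\mathbb E\,\Big|\frac1{|\mathcal A|}\sum_{a\in\mathcal A}(h_a-\tilde h_a)(a^\top u)\Big|^2=O\Big(\frac1{|\mathcal A|}\Big). \tag{3.1}$$

*Moreover, $|\tilde h_a'|=O(D/T)$, and on $[-T,T]$ the function $\tilde h_a$ is within $2^{-D}$ of a real polynomial of degree at most $40D$.*

*Proof.* Write $(h_a-\tilde h_a)(t)=\sum_{|j|>D}c_{a,j}\exp(\pi{\rm i}jt/T)$, where $\sum_j|c_{a,j}|^2\le1$. After the substitution $u=Uy$, the term $(a,j)$ has frequency vector $ja/(8nV)$.

We claim that $\delta=ja-j'a'$ satisfies $\|\delta\|_\infty\ge V$ for any two different terms. This is clear if $a=a'$. Otherwise

$$ja_1\,(a/a_1-a'/a_1')=\delta-\delta_1\,a'/a'_1 .$$

The left side has maximum norm at least $DV\cdot2/D$, and the right side at most $2\|\delta\|_\infty$. This proves the claim.

The weight $\omega(y)=\prod_i\big(\sin(\pi y_i/8n)/(\pi y_i/8n)\big)^2$ has integral $(8n)^n$ and is bounded below by a positive constant on $[0,1]^n$. Its Fourier transform vanishes wherever $\|\theta\|_\infty\ge1/(8n)$. By the claim, the terms are orthogonal with respect to $\omega$. This gives (3.1) for the partial sums of the Fourier series, and they converge in $L^2$ of the cube.

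Next, $|\tilde h_a'|\le\|K'\|_1=O(D/T)$. Finally, $\tilde h_a$ is a sum of at most $4D+1$ exponentials with coefficients of modulus at most one. Their phases are at most $2\pi D$ in absolute value on $[-T,T]$. Truncating each Taylor series after degree $40D$ causes an error of at most $2^{-40D}$ per term. □

We first apply the lemma to two variables. The comparison of lines with their translates in the next proof is related to the discrepancy bound for half-planes in [12].

**Theorem 3.3.** *Let $M=1$, $n=2$, and let $U$ be sufficiently large. If*

$$q_{a,b}(x)=\sum_{i=1}^r\alpha_i(x)\beta_i(a,b)\qquad\text{for all }x\in X,\ a\in\mathbb Z^2,\ b\in\mathbb Z \tag{3.2}$$

*with nonnegative functions $\alpha_i,\beta_i$, then $r>U^{1/7}$. Consequently, a discrete relaxation that is $\rho$-accurate for some $\rho$ has order $k>\frac17\log_2U$.*

*Proof.* Suppose $r\le U^{1/7}$. Take $V=\lceil\sqrt U\rceil$, $D=2V$ and the separated set $\mathcal A=\{(V,j):j\in[0:V]\}$. Drop zero terms and scale so that $\max_x\alpha_i(x)=1$. Then $\beta_i(a,b)\le16T^2$ for $a\in\mathcal A$ and $-T\le b<T$.

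For each $i$ and each integer $j$ with $1\le2^j\le16T^2$, let $h^{ij}_a$ be the indicator of $\{t\in[-T,T):\beta_i(a,\lfloor t\rfloor)\ge2^j\}$, extended periodically. Put $m=\lceil5\sqrt r\rceil\le U$, and apply Lemma 3.2 to the differences $h_a^{ij}(t+mV)-h^{ij}_a(t)$. Their smoothed versions are $O(mVD/T)=O(\sqrt{r/U})$. Hence

$$\Delta_{ij}(u)=\frac1{|\mathcal A|}\sum_a\big(h_a^{ij}(a^\top u+mV)-h_a^{ij}(a^\top u)\big)$$

has mean square $O(1/V+r/U)=O(U^{-1/2})$. The probability that some $|\Delta_{ij}(u)|$ is at least $1/r$ is thus $O(r^3U^{-1/2}\log U)<1$. Fix $u$ with all $|\Delta_{ij}(u)|<1/r$.

Let $x$ be $u$ rounded down in each coordinate, and put $b_a=\lfloor a^\top u\rfloor$. Then $0\le b_a-a^\top x\le2V-1$, so

$$q_{a,b_a}(x)<16V^2,\qquad q_{a,b_a+mV}(x)\ge4m^2V^2\ge100\,rV^2 . \tag{3.3}$$

By the second inequality, some index $i$ satisfies $\alpha_i(x)\beta_i(a,b_a+mV)\ge100V^2$ for at least a fraction $1/r$ of all $a\in\mathcal A$. Choose $j$ with $2^j\le100V^2/\alpha_i(x)<2^{j+1}$. Since $0\le b_a+mV<T$, this $j$ is in the permitted range, and $h_a^{ij}(a^\top u+mV)=1$ for these $a$.

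As $\Delta_{ij}(u)<1/r$, some $a$ has $h_a^{ij}(a^\top u)=1$. For this $a$ we get $q_{a,b_a}(x)\ge\alpha_i(x)2^j>50V^2$, which contradicts (3.3).

For the second assertion, we show that a polyhedral face of $\mathcal C_k^*$ has at most $2^k-1$ extreme rays. A face is generated by the matrices $zz^\top$, $z\ge0$, that it contains, and each nonzero one spans an extreme ray. Suppose two linearly independent such vectors $z_1,z_2$ have the same support. For small $\theta$, the vectors $z=z_1\cos\theta+z_2\sin\theta$ and $z'=z_2\cos\theta-z_1\sin\theta$ are nonnegative, and

$$zz^\top+z'z'^\top=z_1z_1^\top+z_2z_2^\top .$$

The face would then have infinitely many extreme rays. So there is at most one ray for each nonempty support.

Let $Z_i$ generate these rays, and write $Y_x=\sum_i\alpha_i(x)Z_i$ with $\alpha_i(x)\ge0$. The value $\tau=\tau_{\rm cop}(q_{a,b},1)>0$ is that of a linear program. By duality there is $W\in\mathcal L^\perp$ with

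$$\beta_i(a,b):=(\Lambda(q_{a,b})-\tau\Lambda(1)+W)\bullet Z_i\ge0\quad\text{for all }i.$$

Then $q_{a,b}(x)=\tau+\sum_i\alpha_i(x)\beta_i(a,b)$, which is (3.2) with $r\le2^k$. □

**Remark 2.** By Yannakakis's factorization argument [21], every linear extended formulation of the five-dimensional polytope $\operatorname{conv}\{(x_1,x_2,x_1^2,x_1x_2,x_2^2):x\in[0:U]^2\}$ has $\Omega(U^{1/7})$ inequalities. So the logarithmic bound of [3] does not extend from one integer variable to two.

For unrestricted formulations we argue on the dual side. We shall construct a polynomial map of low degree that is mostly inside the copositive cone, but leaves it at every lattice point. This requires a large set of directions and a dual certificate for each split inequality.

**Lemma 3.4.** *Let $n=9$ and $D=\lceil V^{9/8}\rceil$. For large $V$ there is a separated set with $\Omega(V^9/\log V)$ elements.*

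*Proof.* The interval $[V,2V]$ contains $\nu=\Theta(V/\log V)$ primes. Start with all $a$ for which $a_1$ is one of them and $0<a_i<a_1$ for $i\ge2$. There are at least $\nu(V-1)^8$ such vectors. Two of them with the same first coordinate satisfy the separation condition, because $1/(2V)\ge2/D$.

Fix primes $a_1\ne a_1'$. A pair violating the condition has $|a_ia'_1-a'_ia_1|<8V^2/D$ for all $i\ge2$. The integer $a_ia_1'-a_i'a_1$ is nonzero and determines both $a_i$ and $a'_i$. So there are at most $(16V^2/D)^8\le16^8V^7$ violating pairs for these primes, and $O(\nu^2V^7)=o(\nu V^8)$ in total. Delete one vector from each. □

Dual attainment is not guaranteed for (1.2); see [1]. The following variant of the factorization theorem of [11] does not need it.

**Lemma 3.5.** *Let $M=1$, and consider a $\rho$-accurate relaxation over a closed pointed convex cone $\mathcal K$. Put $w=(8\rho)^{-1/2}$. Then there are $A_x\in\mathcal K\times\mathbb R_+$ and $B_{a,b}\in\mathcal K^*\times\mathbb R_+$ with*

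$$A_x\bullet B_{a,b}=(a^\top x-b-\tfrac12)^2-w^2\qquad(x\in X,\ a\in\mathbb Z^n,\ b\in\mathbb Z). \tag{3.4}$$

*Proof.* Choose $E$ in the interior of $\mathcal K^*$, scaled so that $E\bullet Y_x\le1$ for all $x$. The set $\Gamma=\{Y\in\mathcal K:E\bullet Y\le1\}$ is compact and convex. Accuracy gives

$$\min_{Y\in\Gamma}\ \sup_{W\in\mathcal L^\perp,\ \lambda\in\mathbb R}\ \big[(\Lambda(q_{a,b})+W-\lambda\Lambda(1))\bullet Y+\lambda\big]\ge1/\rho .$$

By the minimax theorem [20], there are $W$ and $\lambda$ for which the bracket is at least $1/(2\rho)$ throughout $\Gamma$. Put $S=\Lambda(q_{a,b})+W-\lambda\Lambda(1)$ and $\sigma=\lambda-1/(2\rho)$, so that $S\bullet Y+\sigma\ge0$ on $\Gamma$.

Taking $Y=0$ shows $\sigma\ge0$, and taking all $Y\in\mathcal K$ with $E\bullet Y=1$ shows $S+\sigma E\in\mathcal K^*$. Now let $A_x=(Y_x,\,1-E\bullet Y_x)$ and $B_{a,b}=\frac14(S+\sigma E,\,\sigma)$. □

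**Theorem 3.6.** *Let $M=1$, $n=9$, and let $U$ exceed an absolute constant. Let $\mathcal K\subset\mathbb R^N$ be a closed pointed convex cone, and suppose that a nonzero polynomial of degree $\Delta$ vanishes on the boundary of $\mathcal K^*$. If there is a $\rho$-accurate relaxation over $\mathcal K$, then*

$$\max\{\rho N,\Delta\}\ge U^{1/20}.$$

*Proof.* Assume $\rho N<U^{1/20}$. Put $V=\lceil U^{5/6}\rceil$, and take $D=\Theta(U^{15/16})$ and $\mathcal A$ from Lemma 3.4. Take $A_x$, $B_{a,b}$ and $w<\frac12$ from Lemma 3.5. A nonzero polynomial $P$ of degree $\Delta+1$ vanishes on the boundary of $\mathcal D:=\mathcal K^*\times\mathbb R_+$.

Among the vectors $B_{a,b}$ with $a\in\mathcal A$ and $-T\le b<T$, choose a basis $E_1,\dots,E_{N'}$ of their span that has maximal volume. Here $N'\le N+1$. By Cramer's rule, all these vectors have coordinates in $[-1,1]$ with respect to this basis. Below, $\|\cdot\|_\infty$ refers to these coordinates. By (3.4), $0\le A_x\bullet E_j\le4T^2$. Put

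$$\eta=\frac{w^3}{16N'T^2}.$$

*Step 1: a polynomial map that lies mostly in $\mathcal D$.* Let $\zeta(t)=t-\lfloor t\rfloor-\frac12$, and let $\iota$ be the indicator of $\{t:|\zeta(t)|\le w\}$. Put $h_a(t)=\iota(t)B_{a,\lfloor t\rfloor}$ on $[-T,T)$, extend periodically, and define

$$H(u)=\frac1{|\mathcal A|}\sum_ah_a(a^\top u)\in\mathcal D,\qquad\tilde H(u)=\frac1{|\mathcal A|}\sum_a\tilde h_a(a^\top u).$$

Apply Lemma 3.2 to each coordinate. For uniform $u\in[0,U]^9$, the probability that $\|H(u)-\tilde H(u)\|_\infty>\eta$ is

$$O\Big(\frac{N'}{|\mathcal A|\eta^2}\Big)=O\Big(\frac{(\rho N)^3U^4\log V}{V^5}\Big)=O\big(U^{3/20-1/6}\log U\big)\le\frac12 .$$

Since $2^{-D}\le\eta$, the lemma also gives a polynomial map $p$ of degree at most $40D$ with $\|p-\tilde H\|_\infty\le\eta$ on the cube. Put $\Phi_0=p+2\eta\sum_jE_j$. With probability at least $\frac12$, the vector $\Phi_0(u)-H(u)$ is a nonnegative combination of the $E_j$, and then $\Phi_0(u)\in\mathcal D$.

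*Step 2: this map leaves $\mathcal D$ at every lattice point.* Let $x\in X$ and $a\in\mathcal A$. As $a^\top x$ is an integer in $[0,T/2]$, equation (3.4) gives

$$A_x\bullet h_a(a^\top x+y)=\iota(y)\big((y-\zeta(y))^2-w^2\big)\qquad\text{for }|y|<T/2 . \tag{3.5}$$

The Fourier transform of $K$ equals one near zero. Since $D<T$, it vanishes near every nonzero integer. By Poisson summation, $\sum_{j\in\mathbb Z}(y+j)^mK(y+j)$ equals $1$ for $m=0$ and $0$ for $m=1,2$. The functions $\iota$ and $\zeta$ have period one, so the integral over $\mathbb R$ of the right side of (3.5) against $K$ equals

$$\int_0^1\iota(y)\big(\zeta(y)^2-w^2\big)\,dy=-\tfrac43w^3 .$$

For $|y|\ge T/2$ both sides of (3.5) are $O(y^2)$. The kernel $K$ is a fixed Schwartz function rescaled to width $2T/D$, so

$$\int_{|y|\ge T/2}y^2|K(y)|\,dy=O(T^2D^{-5})=O(1/U)=o(w^3).$$

Averaging over $a$ gives $A_x\bullet\tilde H(x)\le-w^3$. As $\|\Phi_0(x)-\tilde H(x)\|_\infty\le3\eta$, we conclude that

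$$A_x\bullet\Phi_0(x)\le-w^3+12\eta N'T^2<0 . \tag{3.6}$$

Since $A_x$ is nonnegative on $\mathcal D$, this shows $\Phi_0(x)\notin\mathcal D$.

*Step 3: counting crossings of the boundary.* Add to $\Phi_0$ a small generic interior point of $\mathcal D$. The resulting map $\Phi$ still satisfies (3.6) and the conclusion of Step 1, and $P(\Phi(x))\ne0$ for all $x\in X$.

For uniform $u$, put $u^{(i)}=(u_1,\dots,u_i,\lfloor u_{i+1}\rfloor,\dots,\lfloor u_9\rfloor)$. Always $\Phi(u^{(0)})\notin\mathcal D$, whereas $\Phi(u^{(9)})\in\mathcal D$ with probability at least $\frac12$. In the latter event, $P\circ\Phi$ has a zero on one of the nine segments $[u^{(i-1)},u^{(i)}]$.

Fix $i$ and all coordinates except $u_i$. The polynomial $P\circ\Phi$ vanishes at no point of $X$. So, almost surely, its restriction to the line containing the $i$th segment is nonzero and has at most $40D(\Delta+1)$ zeros. Each zero lies in $[\lfloor u_i\rfloor,u_i]$ with probability at most $1/U$. Hence

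$$\frac12\le\frac{360\,D(\Delta+1)}U .$$

This gives $\Delta=\Omega(U^{1/16})$, and so $\Delta\ge U^{1/20}$ for large $U$. □

It remains to pass to arbitrary $M$ and $n$. We also allow products of cones. They arise when $X$ is split into sub-boxes by branching and each sub-box receives its own copositive formulation.

**Corollary 3.7.** *Let $n\ell$ exceed a suitable absolute constant.*

*(i) If $n\ge2$, every discrete relaxation that is $\rho$-accurate for some $\rho$ has order $k\ge n\ell/22$.*

*(ii) If $n\ge9$, every $\rho$-accurate relaxation over a product of $J$ completely positive cones of order at most $k$ satisfies*

$$2k+\log_2J+\log_2\rho\ \ge\ n\ell/350 .$$

*Proof.* Let $n'=2$ in (i) and $n'=9$ in (ii). In the first block, read $n'$ disjoint groups of $\lfloor n/n'\rfloor$ variables as digits in base $U+1$. This defines an integer linear map $\Psi$ from $X$ onto $[0:U']^{n'}$, where $U'+1=(U+1)^{\lfloor n/n'\rfloor}$.

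The map $f\mapsto\Lambda(f\circ\Psi)$ gives a relaxation for that cube, with the same cone and subspace. It is again $\rho$-accurate, because $q_{a,b}\circ\Psi=q_{\Psi^\top a,b}$.

In (i) we have $U'+1\ge2^{n\ell/3}$, and Theorem 3.3 applies.

In (ii) we have $U'+1\ge2^{n\ell/17}$. A boundary matrix $S$ of $\mathcal C_k$ satisfies $z^\top Sz=0$ for some nonzero $z\ge0$. As $z$ minimizes the form over the orthant, $(Sz)_i=0$ on the support of $z$, so a principal minor of $S$ vanishes. The product of all principal minors has degree $k2^{k-1}$. Thus Theorem 3.6 applies with both $N$ and $\Delta$ at most $J4^k$, and yields $\rho J4^k\ge(U')^{1/20}$. □

*Proof of Theorem 1.1.* Clearly $k^*\le k_{\rm disc}$, and the upper bounds are Theorems 2.3 and 2.5. Proposition 3.1 gives the lower bound in (a), and the term $n\sqrt M$ in (b) and (c). The term $n\ell$ follows from Corollary 3.7 with $\rho=J=1$. If $n\ell$ is below the constant required there, $k\ge1$ suffices. □

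## 4 Conclusions

Up to constant factors, we have determined the least order of a discrete copositive reformulation of (1.1) for all $M$, $n$ and $U$, and of an unrestricted one for $n=1$ and $n\ge9$. Binary expansion is far from optimal for separable data and for many blocks. For a single block of at least nine variables it is optimal, and branching into a number of pieces polynomial in $n\ell$ does not reduce the order to $o(n\ell)$. Since cubes are special cases of the feasible sets in [1], the lower bounds also limit every general scheme of the form (1.2) for that class.

For unrestricted reformulations with $2\le n\le8$, we have shown only that $k^*$ lies between constant multiples of $\sqrt M+(M\ell)^{1/3}$ and $\sqrt M+\ell$. These agree when $M\ge\ell^2$. The proof of Theorem 3.6 needs $(n-1)(n-4)>4n$, so closing the gap will take a further idea.

## References

[1] P.A. Amaral and I.M. Bomze, Copositivity-based approximations for mixed-integer fractional quadratic optimization, *Pac. J. Optim.* 11 (2015) 225–238.

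[2] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Math. Oper. Res.* 26 (2001) 193–205.

[3] Y. Bogomolov, S. Fiorini, A. Maksimenko and K. Pashkovich, Small extended formulations for cyclic polytopes, *Discrete Comput. Geom.* 53 (2015) 809–816.

[4] S. Burer, On the copositive representation of binary and continuous nonconvex quadratic programs, *Math. Program.* 120 (2009) 479–495.

[5] S. Burer and A.N. Letchford, Unbounded convex sets for non-convex mixed-integer quadratic programming, *Math. Program.* 143 (2014) 231–256.

[6] J.H. Drew, C.R. Johnson and R. Loewy, Completely positive matrices associated with M-matrices, *Linear Multilinear Algebra* 37 (1994) 303–310.

[7] H. Fawzi and M. Safey El Din, A lower bound on the positive semidefinite rank of convex bodies, *SIAM J. Appl. Algebra Geom.* 2 (2018) 126–139.

[8] S. Fiorini, S. Massar, M.K. Patra and H.R. Tiwary, Generalized probabilistic theories and conic extensions of polytopes, *J. Phys. A* 48 (2015) 025302.

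[9] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, *J. ACM* 62 (2015), Article 17.

[10] S. Fiorini, T. Rothvoß and H.R. Tiwary, Extended formulations for polygons, *Discrete Comput. Geom.* 48 (2012) 658–668.

[11] J. Gouveia, P.A. Parrilo and R.R. Thomas, Lifts of convex sets and cone factorizations, *Math. Oper. Res.* 38 (2013) 248–264.

[12] H. Hatami, K. Hosseini and S. Lovett, Sign rank vs discrepancy, in *Proceedings of the 35th Computational Complexity Conference*, 2020.

[13] V. Kaibel and K. Pashkovich, Constructing extended formulations from reflection relations, in *Facets of Combinatorial Optimization*, Springer, 2013, pp. 77–100.

[14] P.K. Kothari and A.D. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300, 2026.

[15] M. Kwan, L. Sauermann and Y. Zhao, Extension complexity of low-dimensional polytopes, *Trans. Amer. Math. Soc.* 375 (2022) 4209–4250.

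[16] J.R. Lee, P. Raghavendra and D. Steurer, Lower bounds on the size of semidefinite programming relaxations, in *Proceedings of the 47th ACM Symposium on Theory of Computing*, 2015, pp. 567–576.

[17] J. Milnor, On the Betti numbers of real varieties, *Proc. Amer. Math. Soc.* 15 (1964) 275–280.

[18] H.L. Montgomery, The analytic principle of the large sieve, *Bull. Amer. Math. Soc.* 84 (1978) 547–567.

[19] F. Natterer, *The Mathematics of Computerized Tomography*, Teubner, Stuttgart, 1986.

[20] M. Sion, On general minimax theorems, *Pacific J. Math.* 8 (1958) 171–176.

[21] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *J. Comput. System Sci.* 43 (1991) 441–466.
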